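# Exact Generalization of Clauses Relative to a Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least general generalization of the saturations of a set of clauses captures all their generalizations under relative θ-subsumption. However, it is in general infinite, and it misses generalizations under implication. We determine when a finite least generalization can be computed exactly, for arbitrary theories of full clauses and for both relative θ-subsumption and relative implication. The answer depends on one number, the width of the clausal language. At width zero least generalizations always exist. At width one, which allows recursive theories over numbers and lists, we give an algorithm that computes a finite relative least general generalization or reports that there is none. Under implication at width one, and under both relations at every greater width, existence is $\Sigma_2$- or $\Sigma_3$-complete. In these cases no algorithm finds a least generalization even when one is promised to exist.

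**Keywords:** RLGG, relative implication, saturation, decidability

## 1. Introduction

A basic task in inductive logic programming is to generalize a set of examples as cautiously as a background theory permits. Plotkin (1971) formalized this task as the computation of a relative least general generalization (RLGG). Extending the saturation technique of Rouveirol (1992) to full clauses, Idestam-Almquist (1997, Theorem 4) described an RLGG as an ordinary least general generalization of the saturations of the examples. His theorem needs the *variable assumption*, that no variable of a given or derived clause is confined to one literal. Yamamoto's (1997) completeness theorem for the bottom clause of Muggleton (1995) removes that assumption.

Two limitations remain. First, the resulting clause is in general infinite. Its finite approximations do not tell us whether a finite RLGG exists, or whether one has been reached. Second, the construction is incomplete for relative implication. Complete methods for finding hypotheses under implication are known (Inoue, 2004), but they do not provide a least one.

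Earlier work on finite least generalizations of clauses relative to a theory gives counterexamples and sufficient conditions. An RLGG exists if the theory consists of ground literals (Plotkin, 1971). Under relative implication a least generalization can fail to exist for function-free input, and it exists under further restrictions (Nienhuys-Cheng & de Wolf, 1996; Boytcheva & Markov, 2002). The closest decidability results that we know concern concepts in description logics. Existence of a least common subsumer w.r.t. a terminology is decidable for $\mathcal{EL}$ (Zarrieß & Turhan, 2013) and undecidable for $\mathcal{ELI}$ (Jung, Lutz & Wolter, 2020).

We settle the existence problem for full clauses over every finite many-sorted alphabet of function symbols. We obtain exact algorithms wherever they are possible, and the exact degree of unsolvability everywhere else. The variable assumption is never needed.

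For basic terminology see Nienhuys-Cheng and de Wolf (1997). In this paper a *clause* is always a finite set of literals, and a *theory* is a finite set of clauses. There is no built-in equality. The classes $\Sigma_n$ and $\Pi_n$ are those of the arithmetical hierarchy (Soare, 1987).

Section 2 defines three kinds of least generalization. Section 3 recalls saturation and illustrates its limitations. Section 4 presents our results, and Section 5 discusses them. The proofs are collected in the appendix.

## 2. Least generalizations relative to a theory

We allow sorts, so that, for instance, lists can be distinguished from their items. Ordinary clausal logic is the case of one sort.

**Definition.** A *language* has finitely many sorts and finitely many function symbols, constants included, and every sort has a ground term. It has a finite nonempty set of permitted argument types for predicates, with an unlimited supply of predicate symbols of each type.

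**Definition.** A clause $C$ *θ-subsumes* a possibly infinite set of literals $K$, written $C\preceq K$, if $C\theta\subseteq K$ for some substitution $\theta$. An *LGG* of a set of clauses is a clause whose θ-subsumers are exactly their common θ-subsumers.

An LGG of a finite nonempty set of clauses can be computed (Plotkin, 1970). Sorts make no difference to the construction.

**Definition.** Let $T$ be a theory, and let $C$ and $E$ be clauses. We write

a) $C\preceq_T E$ (*relative θ-subsumption*) if $T\models\forall(C\theta\rightarrow E)$ for some $\theta$, and

b) $C\Rightarrow_T E$ (*relative implication*) if $T\cup\{C\}\models E$.

Both relations are transitive. Moreover, $C\preceq E$ gives $C\preceq_T E$, which gives $C\Rightarrow_T E$. When $T\not\models E$, a) agrees with the definition by C-derivations (Plotkin, 1971).

Throughout, $S=\{E_1,\dots,E_n\}$ is a nonempty set of clauses, called *examples*. An example that follows from $T$ puts no constraint on a generalization, so we assume that $T\not\models E_i$ for all $i$.

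**Definition.** A clause is a *generalization* of $S$ under one of the two relations if it stands in that relation to every example.

a) A generalization $G$ under $\preceq_T$ is a *strong RLGG* if $C\preceq G$ for every generalization $C$ under $\preceq_T$.

b) A generalization $G$ under $\preceq_T$ is an *RLGG* if $C\preceq_T G$ for every generalization $C$ under $\preceq_T$.

c) A generalization $G$ under $\Rightarrow_T$ is an *RLGI* if $C\Rightarrow_T G$ for every generalization $C$ under $\Rightarrow_T$.

These are the notions of Idestam-Almquist (1997), Plotkin (1971), and Nienhuys-Cheng and de Wolf (1996), respectively. Every strong RLGG is an RLGG.

A generalization uses only predicates of $T\cup S$. Indeed, a clause with another predicate can be made true in a model of $T$ that falsifies $E_1$, by making that predicate always true or always false. We therefore form literals from the finitely many predicates of the clauses under consideration.

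## 3. Relative generalization using saturation

For a finite set $X$ of variables, an *$X$-term*, *$X$-atom* or *$X$-literal* is one whose variables all belong to $X$.

**Definition.** Let $X$ contain the variables of $E$. The *saturation* $\mathrm{sat}_X(E)$ is the set of $X$-literals $L$ such that $T\models\forall(L\rightarrow E)$. We omit $X$ when it is exactly the set of variables of $E$.

This is the bottom clause of Muggleton (1995), with Skolem constants turned back into variables. The following theorem is due to Idestam-Almquist (1997) under the variable assumption, and to Yamamoto (1997) without it.

**Theorem 1 (Completeness of saturation).** *A clause is a generalization of $S$ under $\preceq_T$ if and only if it θ-subsumes each of $\mathrm{sat}(E_1),\dots,\mathrm{sat}(E_n)$.*

When the saturations are infinite, the theorem leaves open whether there is a least generalization.

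**Example.** Let $T=\{p(f(x))\leftarrow p(x)\}$ and $S=\{q(a)\leftarrow p(a),\ q(b)\leftarrow p(b)\}$. Every clause $q(x)\leftarrow p(f^k(x))$ is a generalization, so there is no strong RLGG. However, a generalization under $\preceq_T$ contains no constant, and so θ-subsumes $\{q(x)\}\cup\{\neg p(f^k(x))\mid k\ge0\}$. Hence $q(x)\leftarrow p(x)$ is an RLGG.

Now let $T$ consist of $r_i(f(x))\leftarrow r_i(x)$ and $p(x)\leftarrow r_i(x)$, and let $E_i=(q\leftarrow r_i(a))$, for $i=1,2$. Every clause $q\leftarrow p(f^k(a))$ is a generalization. A generalization contains only $q$ and negative $p$-literals, so it is its own saturation. Hence there is no RLGG. □

Admitting infinite clauses does not by itself restore a strong RLGG in the sense of C-derivations. In the second situation it would contain infinitely many ground literals, and a finite derivation resolves away only finitely many. For this reason we have stated Theorem 1 for finite generalizations.

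The next example, due to Yamamoto (1997), shows the incompleteness for implication.

**Example.** Let $T=\{\mathit{even}(0),\ \mathit{even}(s(x))\leftarrow \mathit{odd}(x)\}$, $E=\mathit{odd}(s^3(0))$ and $C=(\mathit{odd}(s(x))\leftarrow \mathit{even}(x))$. Then $C\Rightarrow_T E$, but $C$ does not θ-subsume $\mathrm{sat}(E)=(\mathit{odd}(s^3(0))\leftarrow \mathit{even}(0))$. □

## 4. Relative generalization using cases and automata

We first give approximations that treat both relations alike, and then determine when an exact answer can be obtained. Variables and constants have *depth* zero, and the depth of a literal is the greatest depth of its arguments.

**Definition.** Let $X$ contain the variables of $E$. An *$X$-case* of $E$ is a set $K$ of $X$-literals such that

a) $K$ contains exactly one of $A$ and $\neg A$ for every $X$-atom $A$,

b) $E\subseteq K$, and

c) no clause of $T$ θ-subsumes $K$.

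A *$k$-case* is defined in the same way, with $X$ the set of variables of $E$ and with only the atoms of depth at most $k$. We take $k$ to be at least the depth of every literal of $S$.

Each example has a finite, nonempty and computable set of $k$-cases.

**Definition.** Let $F_{i,k}$ be the intersection of the $k$-cases of $E_i$. Then $G_k$ is an LGG of $\{F_{1,k},\dots,F_{n,k}\}$, and $H_k$ is an LGG of the set of all $k$-cases of all the examples.

**Theorem 2 (Convergence).** *For every theory $T$, set of examples $S$ and clause $C$:*

a) *$C$ is a generalization under $\preceq_T$ if and only if $C\preceq G_k$ for some $k$,*

b) *$C$ is a generalization under $\Rightarrow_T$ if and only if $C\preceq H_k$ for some $k$.*

*If a strong RLGG or an RLGG exists, then $G_k$ is one for all large $k$. If an RLGI exists, then $H_k$ is one for all large $k$.*

Part a) is a finite form of Theorem 1. Part b) combines saturation with or-introduction (Idestam-Almquist, 1995), as suggested at the end of Idestam-Almquist (1997). Similar completions are used to test containment of queries with negation (Leclère & Mugnier, 2007).

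**Example.** In Yamamoto's example every 3-case contains $\mathit{odd}(s^3(0))$ and $\neg \mathit{even}(0)$. If it contains $\mathit{odd}(s(0))$, it includes $C\{x/0\}$. Otherwise condition c) forces it to contain $\neg \mathit{even}(s^2(0))$, so it includes $C\{x/s^2(0)\}$. Thus $C\preceq H_3$. □

Our main result says when convergence can be replaced by termination.

**Definition.** A sort is *infinite* if it has infinitely many ground terms, and *finite* otherwise. A variable is *deep* if its sort is infinite, and *flat* otherwise. The *width* of a language is the supremum of the number of occurrences of deep variables in an atom.

Function-free languages have width zero. Languages whose predicates and functions are at most unary have width at most one. So do languages of lists over finitely many items in which a predicate has at most one list argument and any number of item arguments. The same holds for the languages of $\mathrm{Datalog}_{nS}$ (Chomicki & Imieliński, 1993) over finitely many constants. Width does not restrict recursion, term depth, or the number of variables or positive literals in a clause.

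**Theorem 3 (Existence of least generalizations).** *In every language, the problem of whether a given $S$ has a least generalization w.r.t. a given $T$ has the status shown in Table 1. In the five positive entries, a least generalization can be computed whenever it exists. The four hardness results hold for two examples. Those of the last row hold for ground examples and definite theories that satisfy the variable assumption.*

*Table 1.* Existence of a finite least generalization.

| Width | Strong RLGG | RLGG | RLGI |
|---|---|---|---|
| 0 | always exists | always exists | always exists |
| 1 | decidable | decidable | $\Sigma_2$-complete |
| at least 2 | $\Sigma_2$-complete | $\Sigma_3$-complete | $\Sigma_3$-complete |

At width one, literals can be read as words, and saturations are then regular languages. This leads to Algorithm 1, whose steps are justified by Lemmas 2–5.

**Algorithm 1 (Computation of exact RLGGs: width one).**

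Input: *A theory $T$ and a set of examples $S$.*

Output: *An RLGG, which is strong if a strong one exists, or the answer that there is no RLGG.*

1) *Compute a finite automaton for each $\mathrm{sat}(E_i)$.*
2) *Compute a finite set $X$ and a regular set $P$ of $X$-literals whose θ-subsumers are exactly the generalizations of $S$ under $\preceq_T$.*
3) *If $P$ is finite, return $P$.*
4) *Otherwise decide whether $P\theta\subseteq\mathrm{sat}_X(Y)$ for some finite $Y\subseteq P$ and some $\theta$. If so, find and return such a $Y$. If not, answer that there is no RLGG.*

Relative implication is itself decidable at width one, so the last entry of that row is not inherited from deduction. In all four hard entries, the convergence of Theorem 2 cannot be improved to termination, even on solvable instances.

**Theorem 4 (Limits of exact computation).** *For each hard entry of Table 1, no algorithm returns a least generalization on every input that has one, whatever it does on the other inputs.*

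The function-free counterexample of Nienhuys-Cheng and de Wolf (1996) uses an unlimited supply of constants. That change to our definition of a language already makes existence undecidable.

**Theorem 5 (Infinitely many constants).** *Take one sort, infinitely many constants, any other function symbols, and an unlimited supply of predicates of arities 0, 1 and 2. Then existence of an RLGI is undecidable for function-free theories and two function-free ground examples.*

## 5. Concluding remarks

Saturation describes the generalizations of a set of clauses by a possibly infinite object. We have shown in exactly which languages this description can be replaced by an algorithm for a finite least generalization. The boundary lies after width one for relative θ-subsumption, and after width zero for relative implication.

We have not determined the complexity of the decidable problems, and Algorithm 1 is not meant to be efficient as it stands. Our hardness proofs use the unlimited supply of predicates, so a classification for fixed finite sets of predicates also remains open.

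## Appendix

Lemma 1 is used throughout and leads to Theorem 2. Lemmas 2–5 give the algorithm of Theorem 3, and Lemmas 6–9 give its lower bounds. Theorems 4 and 5 are proved last.

We identify a set $M$ of $X$-atoms with the structure whose elements are the $X$-terms and whose true atoms are those in $M$.

**Lemma 1.** *Let $X$ contain the variables of $E$. Then:*

a) *$\mathrm{sat}_X(E)$ consists of the $X$-literals that belong to every $X$-case of $E$,*

b) *$C\preceq_T E$ if and only if $C\preceq\mathrm{sat}_X(E)$,*

c) *$C\Rightarrow_T E$ if and only if $C$ θ-subsumes every $X$-case of $E$.*

**Proof:** Take a model of $T$ and an assignment that falsifies $E$. The $X$-literals false under this assignment form an $X$-case, and any clause that θ-subsumes this case is false in the model. Conversely, every $X$-case $K$ arises in this way from the structure $\{A\mid\neg A\in K\}$ and the identity assignment. A clause is false in that structure exactly when it θ-subsumes $K$. These observations give a) and c).

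For b), note that $T\models\forall(C\theta\rightarrow E)$ holds exactly when $T\models\forall(L\rightarrow E)$ for every $L\in C\theta$. Variables of $C\theta$ outside $X$ can be replaced by ground terms. □

**Proof of Theorem 2:** Fix an example $E$, with set of variables $X$. Every $X$-case restricts to a $k$-case. By Lemma 1, $G_k$ and $H_k$ are therefore generalizations under $\preceq_T$ and $\Rightarrow_T$, respectively, and so are their θ-subsumers.

Under restriction the $k$-cases of $E$ form a forest with finite levels. The union of an infinite branch is an $X$-case, because the clauses of $T$ are finite.

Suppose that an $X$-literal $L$ is missing from some $k$-case for infinitely many $k$. This property is inherited by restrictions, so König's lemma gives an $X$-case without $L$. Hence each literal of $\mathrm{sat}(E)$ lies in all $k$-cases for all large $k$. By Lemma 1, each generalization under $\preceq_T$ θ-subsumes $G_k$ for all large $k$.

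The property of not being θ-subsumed by $C$ is also inherited by restrictions, and it passes to the union of a branch since $C$ is finite. The same argument shows that each generalization under $\Rightarrow_T$ θ-subsumes $H_k$ for all large $k$.

Finally, a generalization that is θ-subsumed by a least one is itself least, by transitivity. □

Lemmas 2–5 concern a language of width one. Discard the sorts and symbols that cannot occur in an atom. No remaining symbol has two arguments of infinite sort. A term of finite sort has bounded depth and no subterm of infinite sort. Thus, for finite $X$, there are finitely many $X$-terms of finite sort.

Let $\Gamma_X$ be the following finite alphabet. Each deep variable of $X$ is a letter. The other letters are obtained from a signed predicate, or a function symbol of infinite result sort, by filling its arguments of finite sort with $X$-terms. The argument of infinite sort, if any, is left open. Each $X$-literal, and each $X$-term of infinite sort, is then a unique word, written from the inside out. For instance,

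$$\neg \mathit{mem}(a,\mathit{cons}(b,l))\quad\text{is the word}\quad l\cdot \mathit{cons}(b,\_)\cdot\neg \mathit{mem}(a,\_).$$

The literals form a regular set, as do the terms of each infinite sort. Substitutions act as word homomorphisms.

We use the following facts about monadic second-order (MSO) logic over $\Gamma^*$ with the successor maps $w\mapsto wc$, for finite $\Gamma$ (Rabin, 1969, 1972; Thomas, 1997). Truth of sentences is decidable. Finiteness of a set is definable, and so is the relation $v\in uR$ for each regular $R$. A set of words defined by a formula without parameters is regular. The translations in both directions are effective.

**Lemma 2.** *One can construct an MSO formula over $\Gamma_X^*$ that expresses $L\in\mathrm{sat}_X(Y)$, for a word $L$ and a finite set $Y$ of $X$-literals. Saturations are effectively regular, and $\Rightarrow_T$ is decidable.*

**Proof:** Let $D$ be a clause, with variables renamed apart from $X$. There are finitely many ways to replace its flat variables by $X$-terms. After such a replacement each literal is either a fixed word $w$, or $zw$ with $z$ a deep variable of $D$ and $w$ a fixed word. Substituting $t$ for $z$ turns $zw$ into $tw$. So $D\preceq K$ is expressed by a finite disjunction of formulas that quantify existentially over words of the right sorts.

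This expresses condition c) in the definition of a case. Condition b) is an inclusion. Condition a) is expressible because complementary literals differ only in their last letter. Thus "$K$ is an $X$-case of $Y$" is expressible, and all claims follow from Lemma 1 by quantifying over $K$. □

**Lemma 3.** *Given a regular set $Z$ of $X$-literals, one can compute a finite set $U$ of $X$-terms, containing a term of every sort, such that whenever $C\preceq Z$, some $\theta$ with values in $U$ satisfies $C\theta\subseteq Z$.*

**Proof:** Put all $X$-terms of finite sort into $U$. Take a complete deterministic automaton for $Z$. For each infinite sort, and each state reached by a term of that sort, put one such term into $U$.

Suppose that $C\theta\subseteq Z$. Replace the value of each deep variable by the chosen term with the same sort and state. Within a literal, that value contributes only a prefix of the word. Hence every literal is still accepted. □

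The next construction is a product, in the manner of Plotkin's LGG and of the products of canonical models used by Zarrieß and Turhan (2013). Lemma 3 keeps its number of variables finite.

**Lemma 4.** *One can compute a finite set $X$ and a regular set $P$ of $X$-literals such that $C$ is a generalization of $S$ under $\preceq_T$ if and only if $C\preceq P$.*

**Proof:** Let $Z_i=\mathrm{sat}(E_i)$, and obtain $U_i$ from Lemmas 2 and 3. For each tuple $u\in U_1\times\dots\times U_n$ whose components have a common sort, put a variable $z_u$ of that sort into $X$. Let $\pi_i$ send $z_u$ to $u_i$, and define

$$P=\{L\mid L\text{ is an }X\text{-literal and }L\pi_i\in Z_i\text{ for all }i\}.$$

Regular sets are effectively closed under inverse homomorphisms and intersection, so $P$ is regular.

If $C\preceq P$, then $C\preceq Z_i$ for all $i$. Conversely, suppose that $C\theta_i\subseteq Z_i$ for all $i$, where by Lemma 3 the values of $\theta_i$ lie in $U_i$. The substitution $v\mapsto z_{(v\theta_1,\dots,v\theta_n)}$ maps $C$ into $P$. Now apply Lemma 1. □

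**Lemma 5.** *Algorithm 1 is effective and correct.*

**Proof:** If $P$ is finite, it is a strong RLGG by Lemma 4. Otherwise $P$ contains literals of unbounded depth, each of which is a generalization. Substitution does not decrease depth, so there is no strong RLGG.

If $G$ is an RLGG, then $G\theta\subseteq P$ for some $\theta$, and $G\theta$ is also an RLGG. So we need only consider finite subsets $Y$ of $P$, all of which are generalizations. We claim that such a $Y$ is an RLGG if and only if

$$P\theta\subseteq\mathrm{sat}_X(Y)\quad\text{for some }\theta\text{ from }X\text{ to }X\text{-terms}.\tag{1}$$

If (1) holds, every generalization θ-subsumes $\mathrm{sat}_X(Y)$, so $Y$ is an RLGG by Lemma 1. Conversely, let $Y$ be an RLGG, and let $P_k$ consist of the literals of $P$ of depth at most $k$. Each $P_k$ is a generalization, so it θ-subsumes the regular set $\mathrm{sat}_X(Y)$. By Lemma 3, the witnessing substitutions can be chosen from one finite set of maps $X\rightarrow U$. One of them works for infinitely many $k$, and so satisfies (1).

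It remains to express (1) in MSO logic with $Y$ free. There are finitely many choices for the restriction $\theta_0$ of $\theta$ to the flat variables. For each choice $P\theta_0$ is regular, and we can write

$$P\theta_0=R_0\cup\bigcup_z zR_z.$$

Here $z$ ranges over the deep variables of $X$, the sets $R_0$ and $R_z$ are regular, and no word of $R_0$ begins with a deep variable. Condition (1) says that, for some $\theta_0$, there are terms $t_z$ of the right sorts such that $R_0$ and all $t_zR_z$ are included in $\mathrm{sat}_X(Y)$. By Lemma 2 this is an MSO formula.

We can therefore decide whether some finite $Y\subseteq P$ satisfies (1). If one does, we find it by testing the finite subsets of $P$ in turn. □

We turn to the lower bounds. Let $W_e$ be the $e$th recursively enumerable set. Finiteness of $W_e$ is $\Sigma_2$-complete, and cofiniteness is $\Sigma_3$-complete (Soare, 1987). For a set $M$ of atoms, write $\neg M=\{\neg A\mid A\in M\}$.

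**Lemma 6.** *Suppose that every clause of $T$ has a positive literal, that $E$ has none, and that $X$ contains the variables of $E$. Then $T\not\models E$. Moreover, $C\Rightarrow_T E$ if and only if $C\preceq\neg M$ for every set $M$ of $X$-atoms that satisfies $T$ and contains the atoms of $E$. If $T$ is definite, then both $C\Rightarrow_T E$ and $C\preceq_T E$ are equivalent to $C\preceq\neg M$ for the least such $M$.*

**Proof:** These sets $M$ correspond to the $X$-cases of $E$, with $\neg M$ the negative part of the case. The set of all $X$-atoms is one of them, and its case has no positive literal. So neither the saturation nor a clause that θ-subsumes all cases has a positive literal. The claims follow from Lemma 1. □

We need numerals in an arbitrary language. An infinite sort has arbitrarily deep ground terms, so some sort repeats along a path in one of them. Hence a language of positive width has a permitted argument tuple $\bar u(x)$ and a non-variable term $f(x)$ of the same sort as $x$, each containing $x$ once and no other variable. We write $p[t]$ for $p(\bar u(t))$. At width at least two we likewise obtain $\bar u(x,y)$, $f(x)$ and $g(y)$, and write $p[t,t']$.

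**Lemma 7.** *The three hardness results for width at least two hold, with the restrictions stated in Theorem 3.*

**Proof:** For each $e$ one can construct a nondeterministic two-counter machine that starts with counters $(0,0)$ and can reach its final state with exactly the counter values $(2^j,0)$, $j\in W_e$. It guesses $j$ and verifies membership, using Minsky's (1967) coding of registers as exponents. We call it a machine for $W_e$. Its final state, $\mathit{out}$, has no instructions.

Let $o$ and $o'$ be ground terms of least depth in the sorts of $x$ and $y$. Thus $o$ is not an instance of $f(x)$, nor $o'$ of $g(y)$. Represent state $p$ with counters $(i,j)$ by $p[f^i(o),g^j(o')]$. Increment, decrement and zero test on the first counter become

$$p'[f(x),y]\leftarrow p[x,y],\qquad p'[x,y]\leftarrow p[f(x),y],\qquad p'[o,y]\leftarrow p[o,y],$$

and the second counter is treated symmetrically. In these clauses and their resolvents the two literals have the same variables, so the variable assumption holds.

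We use several machines that share only the state $\mathit{out}$, and let $T$ contain all their clauses. Let $s_i$ be the initial atom of machine $i$, and $A_i$ the set of atoms of its reachable configurations. For $W\subseteq\mathbb N$ put $O(W)=\{\mathit{out}[f^{2^j}(o),o']\mid j\in W\}$.

*Strong RLGG.* Take two machines for $W_e$, and let $E_i=(\leftarrow s_i)$ for $i=1,2$. By Lemma 6, the generalizations are the common θ-subsumers of $\neg A_1$ and $\neg A_2$, that is, the θ-subsumers of $\neg O(W_e)$. So a strong RLGG exists if and only if $W_e$ is finite.

*RLGG and RLGI.* Take machine 0 for $W_e$ and machines 1 and 2 for $\mathbb N$. Let $E_i=(\leftarrow s_0,s_i)$ for $i=1,2$. By Lemma 6, the generalizations under either relation are the θ-subsumers of $\neg(A_0\cup O(\mathbb N))$.

If $W_e$ is cofinite, the clause $\{\neg s_0\}\cup\neg O(\mathbb N\setminus W_e)$ has exactly this saturation. So it is both an RLGG and an RLGI.

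Conversely, let $G$ be an RLGG or an RLGI. Then $G\preceq\neg(A_0\cup O(F))$ for some finite $F$, so $A_0\cup O(F)$ is a model of $T$ in which $G$ is false. Each unit clause $\neg O(\{j\})$ is a generalization, and hence implies $G$ relative to $T$. It is therefore false in this model, which means that $j\in W_e\cup F$. Thus $W_e$ is cofinite. □

At width one the theory can only compare nearby positions along a term. A hypothesis, however, can compare all pairs of positions at a distance $N$ of its own choosing. We combine this with the familiar device of writing a computation row after row on one line.

**Definition.** A *tile system* consists of a finite set $Q$, a nonempty set $Q_0\subseteq Q$, and relations $R,V\subseteq Q^2$, where every tile has an $R$-successor. A *track* is an infinite sequence $t_0t_1\cdots$ with $t_0\in Q_0$ and $(t_i,t_{i+1})\in R$ for all $i$. A number $N\ge1$ is *bad* if every track has an index $i$ with $(t_i,t_{i+N})\notin V$.

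**Lemma 8.** *From $e$ one can construct a tile system that has finitely many bad numbers if and only if $W_e$ is finite.*

**Proof:** Take a deterministic Turing machine with cells $1,2,\dots$ that starts on cell 1 of a blank tape, never halts and never leaves the tape. It enumerates $W_e$ without repetition and keeps visited cells marked. After each new element it walks to the first unvisited cell, arrives there in a state $q_*$ used for nothing else, and resumes. Say that it *signals* that cell. It signals finitely many cells exactly when $W_e$ is finite.

Let $\Delta$ consist of the tape symbols, the pairs of a state and a tape symbol, and a separator $\#$. Let $\sqcup$ be the blank, and $h$ the pair of the initial state and the blank. Let $\delta:\Delta^3\rightarrow\Delta$ give the next content of a cell from its neighbourhood. A separator stays a separator, and a head that moves onto it disappears.

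For $N\ge3$ define a sequence $w$ by

$$w_0\cdots w_N=\#\,h\,{\sqcup}^{N-2}\,\#,\qquad w_{i+N+1}=\delta(w_i,w_{i+1},w_{i+2})\quad(i\ge0).\tag{2}$$

It lists the successive contents of cells $1,\dots,N-1$ until the head reaches cell $N$, and contains no head afterwards. So a symbol carrying $q_*$ is immediately followed by $\#$ somewhere in $w$ if and only if cell $N-1$ is signalled.

The tiles are the tuples $(c,\alpha,\beta,\gamma)\in\{0,\dots,4\}\times\Delta^3$, and $Q_0$ consists of those with $c=0$. Two tiles $(c,\alpha,\beta,\gamma)$ and $(c',\alpha',\beta',\gamma')$ are related by $R$ if $(\alpha',\beta')=(\beta,\gamma)$ and $cc'\in\{01,12,22,23,34,44\}$. They are related by $V$ if

i) $\beta'=\delta(\alpha,\beta,\gamma)$,

ii) $c=0$ implies $c'=3$,

iii) $\alpha$ is $\#$, $h$, $\sqcup$, $\#$ when $c$ is $0,1,2,3$, respectively, and

iv) if $\alpha$ carries $q_*$, then $\beta\ne\#$.

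A track has the form $t_i=(c_i,w_i,w_{i+1},w_{i+2})$. Suppose that $(t_i,t_{i+N})\in V$ for all $i$. Condition ii) forces $N\ge3$ and $c_0\cdots c_N=0\,1\,2^{N-2}\,3$, where the exponent denotes repetition. Then i) and iii) force (2), and iv) shows that cell $N-1$ is not signalled. Conversely, if $N\ge3$ and that cell is not signalled, (2) yields such a track. So $N\ge3$ is bad exactly when cell $N-1$ is signalled. □

**Lemma 9.** *In a language of width one, one can construct from a tile system a theory and two examples that have an RLGI if and only if there are finitely many bad numbers.*

**Proof:** Let $Q=\{0,\dots,m-1\}$. With $t,u$ ranging over $Q$, the theory $T$ consists of

$$
\begin{aligned}
\textstyle\bigvee_{t\in Q_0}p_{t,0}[x]&\leftarrow s[x],\\
p_{t,j+1}[f(x)]&\leftarrow p_{t,j}[x] &&(0\le j<m-1),\\
\textstyle\bigvee_{u:(t,u)\in R}\,p_{u,0}[f(x)]&\leftarrow p_{t,m-1}[x],\\
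a[x]&\leftarrow p_{t,t}[x],\\
b[x]&\leftarrow p_{u,t}[x] &&((t,u)\notin V),\\
r[f^m(x)]&\leftarrow r[x],\\
b[f^m(x)]&\leftarrow r[x].
\end{aligned}
$$

The examples are $E_1=(\leftarrow s[x],r[y])$ and $E_2=(\leftarrow a[x],r[x])$, where $x$ and $y$ are distinct variables of the same sort. In this proof all generalizations are under $\Rightarrow_T$.

*Step 1: The generalizations.* Put

$$B(v)=\{r[f^{mN}(v)]\mid N\ge0\}\cup\{b[f^{mN}(v)]\mid N\ge1\},\qquad M_2=\{a[x]\}\cup B(x).$$

For a track $\tau=t_0t_1\cdots$, let $M_\tau$ consist of $s[x]$, the atoms of $B(y)$ and, for $i\ge0$ and $0\le j<m$, the atoms

$$p_{t_i,j}[f^{mi+j}(x)],\qquad a[f^{mi+t_i}(x)],\qquad b[f^{mi+j}(x)]\ \text{ if }(j,t_i)\notin V.$$

The sets $M_2$ and $M_\tau$ are models of $T$. Every model over the $\{x,y\}$-terms that contains the atoms of $E_2$ includes $M_2$. Every such model that contains the atoms of $E_1$ includes some $M_\tau$, as we see by choosing the tiles one at a time. By Lemma 6, $C$ is a generalization if and only if it θ-subsumes $\neg M_2$ and every $\neg M_\tau$.

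The set $M_\tau$ contains both $a[f^l(x)]$ and $b[f^{l+mN}(x)]$ for some $l$ exactly when $(t_i,t_{i+N})\notin V$ for some $i$. Hence

$$C_N=(\leftarrow a[x],\,b[f^{mN}(x)])$$

is a generalization if and only if $N$ is bad.

*Step 2: Blocks.* Let $C$ be a generalization. Since $C\preceq\neg M_2$, it consists of negative $a$-, $b$- and $r$-literals. Each of these has a deep variable, since $x$ cannot occur in the value of a flat one. By width one it has exactly one occurrence of a deep variable. A *block* of $C$ is the set of literals that contain a given deep variable.

Consider a block with deep variable $z$ that contains an $a$-literal $\neg A$. Let $\tau$ be any track, and let $C\theta_\tau\subseteq\neg M_\tau$. Then $A\theta_\tau=a[f^l(x)]$ for some $l$, so $z\theta_\tau$ contains $x$. No $r$-atom of $M_\tau$ contains $x$. Therefore *the block has no $r$-literal.*

Suppose that the block contains a $b$-literal $\neg A'$, and let $C\theta\subseteq\neg M_2$. Then $A\theta=a[x]$ and $A'\theta=b[f^{mN}(x)]$ for some $N\ge1$. The difference between the depths at which $x$ occurs in $A'\theta$ and in $A\theta$ equals the corresponding difference for $z$ in $A'$ and $A$. The same is true for $\theta_\tau$. It follows that $A'\theta_\tau=b[f^{l+mN}(x)]$. Since $\tau$ was arbitrary, *$N$ is bad.*

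*Step 3: Flat variables.* Let a flat variable $v$ occur in an atom $A$ of $C$. Let each of $\theta$ and $\theta'$ map $C$ into $\neg M_2$ or into some $\neg M_\tau$. Both $A\theta$ and $A\theta'$ have the form $p[f^j(x)]$ or $p[f^j(y)]$, with the same $p$. So one is obtained from the other by substituting for its deep variable. The terms $v\theta$ and $v\theta'$ have finite sort, and hence are ground. They occur at the same position, and hence are equal.

Instantiating the flat variables with these common values gives a generalization $C'$ without flat variables such that $C\preceq C'$. The blocks of $C'$ have pairwise disjoint variables.

*Step 4: Finitely many bad numbers.* Consider the blocks that contain an $a$-literal and occur in some generalization without flat variables. By Step 2 they have bounded depth. Each has one variable, so there are finitely many up to renaming. Let $G$ be the union of variable-disjoint copies of these blocks and of $\{\neg r[y]\}$. Each part is a generalization, so $G$ is one by Step 1.

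Let $C$ be any generalization, and take $C'$ as in Step 3. A block of $C'$ with an $a$-literal θ-subsumes $G$. Any other block θ-subsumes $\neg B(x)$, and hence $\neg B(y)$, which is included in $\mathrm{sat}(G)$. These substitutions can be combined, so $C\preceq C'\preceq\mathrm{sat}(G)$. Thus $C\Rightarrow_T G$, and $G$ is an RLGI.

*Step 5: Infinitely many bad numbers.* Let $G$ be any generalization, with set of variables $X$. Let $M$ be the closure of the set of its atoms under the last two clauses of $T$, over the $X$-terms. The other clauses hold vacuously in $M$, so $M$ is a model of $T$ in which $G$ is false. Every added atom contains the deep variable of some $r$-literal of $G$.

Suppose that $a[t]$ and $b[f^{mN}(t)]$ both belong to $M$. The first is an atom of $G$, and by Step 2 its block has no $r$-literal. So the second is also an atom of $G$, which is impossible for large $N$. For a large bad $N$, the generalization $C_N$ is therefore true in $M$, and $C_N\not\Rightarrow_T G$. Hence $G$ is not an RLGI. □

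**Proof of Theorem 3:** At width zero all arguments of predicates have finite sort, so atoms have a computable depth bound $d$. The $k$-cases do not change for $k\ge d$. By Theorem 2, $G_d$ is a strong RLGG and $H_d$ is an RLGI.

The decidable entries at width one follow from Lemma 5. The lower bounds follow from Lemmas 7–9, whose instances satisfy $T\not\models E_i$ by Lemma 6.

For the upper bounds, $\preceq$ is decidable, while $\preceq_T$ and $\Rightarrow_T$ are recursively enumerable. So "$G$ is a generalization" is $\Sigma_1$. The further condition that $G$ is least is $\Pi_1$ for a strong RLGG, and $\Pi_2$ for an RLGG or an RLGI. At width one it is $\Pi_1$ for an RLGI, by Lemma 2. Quantifying existentially over $G$ gives the stated classes. □

**Proof of Theorem 4:** Suppose that there were such an algorithm. A least generalization would then exist exactly when two conditions hold: the algorithm halts with a generalization as output, and any output it produces satisfies the condition of being least. The first condition is $\Sigma_1$, and the second is $\Pi_1$ or $\Pi_2$ by the preceding proof. The reductions of Lemmas 7–9 would then place a $\Sigma_2$-complete or $\Sigma_3$-complete set in $\Pi_2$, which is impossible. □

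**Proof of Theorem 5:** Consider sentences $\Phi=\forall x\exists y\forall z\,\varphi$, where $\varphi$ is quantifier-free and uses only unary and binary predicates, without equality, constants or function symbols. They form a conservative reduction class. Consequently no recursive set contains all the unsatisfiable ones and none of those with a finite model (Börger, Grädel & Gurevich, 1997, Chapters 2 and 3).

Take new predicates $q,e_1,e_2,r$ and distinct constants $c_1,c_2$. Let $T$ contain $r(c_i,y)\leftarrow e_i$ for $i=1,2$, and the clause

$$D\cup\{r(x,y),e_1,e_2,\neg q\}$$

for each clause $D$ of a conjunctive normal form of $\varphi$. Let $E_i=(\leftarrow q,e_i)$.

The set $\{q,e_i\}\cup\{r(c_i,t)\mid t\text{ ground}\}$ is a model of $T$. Lemmas 1 and 6 do not depend on the finiteness of the alphabet. Hence a generalization under $\Rightarrow_T$ contains only literals $\neg q$ and $\neg r(v,t)$. Here $v$ must be a variable, since both $c_1$ and $c_2$ are instances of it.

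Suppose that $\Phi$ is unsatisfiable. Then every model of $T\cup\{q\}$ has an element $u$ with $r(u,u')$ for all $u'$. This is clear if some $e_i$ holds, and otherwise the absence of such an element would make $\Phi$ true. Assigning $u$ to all variables falsifies every generalization. So the generalization $(\leftarrow q)$ is an RLGI.

Suppose instead that $\Phi$ has a finite model. After duplicating every element, we can choose for each $u$ a witness $w(u)\ne u$ for the existential quantifier. Make $q$ true and both $e_i$ false, and let $r(u,u')$ hold exactly when $u'\ne w(u)$. This satisfies $T$, however constants and function symbols are interpreted.

Let $G$ be any generalization, and fix an element $u_0$. Give the constants and function symbols of $G$ the constant value $u_0$. Since $r(u_0,u_0)$ holds, $G$ is false. Let constants $d_1,\dots,d_k$ that do not occur in $G$ name all the elements. Then

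$$C=(\leftarrow r(x,d_1),\dots,r(x,d_k))$$

is true in this model. But $C$ is a generalization, by the substitutions $\{x/c_1\}$ and $\{x/c_2\}$. So $C\not\Rightarrow_T G$, and there is no RLGI.

A decision procedure for existence would therefore separate the two inseparable sets. □
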